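# OPTIMAL CONVERGENCE RATES FOR THE TRIAL POINTS OF CUTTING-PLANE AND OTHER FIRST-ORDER METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast the points at which an exact first-order oracle is called can be made to converge in value, for a Lipschitz convex function on a convex body in $R^m$. The best of these points can converge geometrically in any fixed dimension. We show that this can be guaranteed for the whole sequence if and only if $m\le2$. For deterministic methods, the optimal error of the $s$-th point is of order $s^{-2}$ when $m=3$. When $m\ge4$, an error of order $1/(s\log^a s)$ can be guaranteed if and only if $a\le1$. If the gradient is also Lipschitz, these rates are squared. These deterministic lower bounds persist when constants may depend on the function. For $m\ge4$, randomization raises the optimal exponent of the expected error by exactly one.

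## 1. INTRODUCTION

Our aim is to find the best rate of convergence that can be guaranteed for all the points at which a convex optimization method evaluates its objective.

The question comes from optimization over distribution functions on a compact set $X$. A linear problem with $m$ moment constraints has the dual function

$$\varphi(u)=\min_{x\in X}\Big(f^0(x)+\sum_{i=1}^m u_if^i(x)\Big).\tag{1}$$

Solving (1) at a *trial point* $u^s$ gives a value and a subgradient of the convex function $F=-\varphi$. Gaivoronski [1, Theorem 4] proved that a version of Kelley's method [2] makes the whole sequence of trial points converge in value, even when $f^0$ changes by vanishing amounts between steps. He gave no rate. Convergence of the trial points themselves matters whenever they are put to use, for example as prices [3].

Even for a fixed function, the classical theory does not supply the rate. The center-of-gravity method [4] converges geometrically and is optimal in fixed dimension [5], but only for the best point found.

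Another approach is through subgradient methods. Nesterov and Shikhman [3] obtain order $s^{-1/2}$ at every trial point. Koren and Segal [6] asked how fixed dimension affects the last iterate of the subgradient method. For the constant stepsize the answer is again order $s^{-1/2}$ [7]. Recently Cai et al. [8] gave a method whose errors have sum $O(m)$ over an infinite run. That bound still allows a large error at an arbitrarily late step. We know of no earlier bound better than $s^{-1/2}$ for all trial points and all Lipschitz convex functions in a general fixed dimension.

We obtain the following rates for Lipschitz convex functions on a convex body. Each exponent is optimal, and logarithmic factors are omitted in the last two columns.

| | $m\le2$ | $m=3$ | $m\ge4$, deterministic | $m\ge4$, randomized, in the mean |
|---|---|---|---|---|
| no smoothness | geometric | $s^{-2}$ | $s^{-1}$ | $s^{-2}$ |
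| Lipschitz gradient | geometric | $s^{-4}$ | $s^{-2}$ | $s^{-3}$ |

In particular, for the trial points of deterministic methods, the exponent 2 of Nesterov's accelerated method cannot be improved in dimension four. The classical lower bound, which concerns the best point, requires the dimension to grow with $s$ [9].

Section 2 proves the lower bounds and Sections 3–5 give the methods. Only oracle calls are counted.

## 2. NECESSARY CONDITIONS FOR ATTAINABLE RATES

Let $U\subset R^m$ be a convex body of diameter at most 1, and let $\Omega$ be the set of points within distance 1 of $U$. Let $\mathcal F_1$ be the class of convex 1-Lipschitz functions on $\Omega$. Let $\mathcal F_2$ consist of those which also have a 1-Lipschitz gradient. Throughout, $\beta\in\{1,2\}$, logarithms are to base 2, and

$$e(u)=F(u)-\min_UF .$$

An oracle assigns to each $u\in U$ the value $F(u)$ and a subgradient $g(u)$. Every such oracle can be realized by (1): take for $X$ the closure of $\{(g(u)\cdot u-F(u),-g(u)):u\in U\}$, and for $f^0,\dots,f^m$ the coordinates.

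A method chooses each $u^s\in U$ as a Borel function of the earlier answers and, if it is randomized, of a random seed. A positive sequence $r_s$ is *attainable* on $\mathcal F_\beta$ if some method has $e(u^s)\le r_s$ with probability one, for every $s$, every $F\in\mathcal F_\beta$ and every oracle. It is *attainable in the mean* if the same holds with $\mathsf E\,e(u^s)\le r_s$.

The obstruction is as follows. One coordinate can conceal, for as long as we wish, where the minimizer lies in a ball formed by the other coordinates. Near the boundary of this ball there may be many walls, which must be approached in short steps. A rapidly converging method cannot inspect them all in advance. When it finally learns which one matters, its steps are too short to reach it. The construction combines nested intervals, as in [5], with disjoint caps, as in [10].

Fix a ball $B\subset U$ of radius $3R$ and take its center as the origin. Write $u=(t,w)\in R^1\times R^{m-1}$, where $m\ge3$. Let $w'$ be the projection of $w$ on $D=\{w:|w|\le R\}$. For $0<\eta<R$, a packing of the sphere gives unit vectors $a_1,\dots,a_N$ with

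$$N\ge c\,\eta^{-(m-2)/2},\qquad c=c(m,R)>0,\tag{2}$$

such that the caps $C_i=\{w\in D:a_i\cdot w\ge R-\eta\}$ are disjoint. Given $\theta_i\in[R-\eta,R]$, put

$$K=\{w\in D:a_i\cdot w\le\theta_i\text{ for all }i\},\qquad d(w)=\operatorname{dist}(w,K).$$

We call the $i$-th inequality *wall $i$*. It is *absent* if $\theta_i=R$.

Next take an integer $S\ge1$, put $M=32S$, and choose $\xi_1,\dots,\xi_S\in\{1,\dots,M\}$ and $\iota\in\{1,\dots,N\}$. Starting from $\tau_0=0$ and $\varepsilon_1=1$, define

$$l_j=R(8M)^{-j},\qquad \tau_j=\tau_{j-1}+7l_j\xi_j,\qquad \varepsilon_{j+1}=\varepsilon_jl_j/8,$$

$$v_j(u)=\varepsilon_j(|t-\tau_j|-l_j)\quad(j\le S),\qquad v_{S+1}(u)=\varepsilon_{S+1}(3-a_\iota\cdot w).$$

The intervals $[\tau_j-l_j,\tau_j+l_j]$ are nested. Let $G_j$ be the convolution of $\kappa\max_{i\le j}v_i$ with a fixed smooth even probability density supported in the ball of radius $l_S$. Put $G=G_{S+1}$ and $\sigma=\kappa\varepsilon_{S+1}$. Here $\kappa>0$ is so small that $\sigma\le\eta$ and that, for all $\xi,\iota$, the gradient and Hessian of $G$ have norm at most 1. The functions

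$$F=(d^\beta+G)/8$$

belong to $\mathcal F_\beta$, and we call them the *test functions of $B$*. They are convex on all of $R^m$, and for $\beta=2$ have a 1-Lipschitz gradient there. Their oracle returns the subgradient of least norm.

**Lemma 1**

Let $F$ be a test function and $u=(t,w)\in U$. Then

1. All minimizers of $F$ are interior to $B$, and $8e(u)\ge\sigma(\theta_\iota-a_\iota\cdot w')$. If $\beta=1$ or $d(w)\ge\sigma$, then also $8e(u)\ge(d(w)/2)^\beta$.
2. If $a_i\cdot w'<\theta_i$, removing wall $i$ does not change $F$ near $u$.
3. If $|t-\tau_j|>3l_j$ for some $1\le j\le S$, then $G=G_j$ near $u$.

**Proof**

1. On the ball of radius 3 we have $v_i\le6\varepsilon_i$ for all $i$. Where $|t-\tau_j|\ge2l_j$ we have $v_j\ge8\varepsilon_{j+1}$, so $v_j$ strictly exceeds all later $v_i$. This proves statement 3.

2. We have $G\ge\sigma(3-a_\iota\cdot w)$ on $\Omega$. Equality holds if $t=\tau_S$, and fails if $|t-\tau_1|>3l_1$. Also $a_\iota\cdot w\le d+\min(\theta_\iota,a_\iota\cdot w')$, where $d=d(w)$. Comparison with $u^0=(\tau_S,(\theta_\iota+(\beta-1)\sigma/2)a_\iota)$ gives

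$$8(F(u)-F(u^0))\ge\sigma(\theta_\iota-a_\iota\cdot w')_++\begin{cases}(1-\sigma)d,&\beta=1,\\ (d-\sigma/2)^2,&\beta=2.\end{cases}$$

Thus $u^0$ is a minimizer, and every minimizer has $|t-\tau_1|\le3l_1$ and $|w|\le R+\sigma$. Statement 1 follows.

3. If $w'\in K$, then $d(w)=|w-w'|$. Otherwise $w'$ violates exactly one wall $j$. The projection of $w$ on $\{v\in D:a_j\cdot v\le\theta_j\}$ then lies in $C_j$, and so satisfies all other walls. Hence $d(w)$ is determined by $\theta_j$. Since the condition $a_i\cdot w'<\theta_i$ is open, statement 2 follows. ∎

**Theorem 1**

Suppose that one of the following holds:

1. $r_s$ is attainable on $\mathcal F_\beta$, and $k=\beta$.
2. $r_s$ is attainable in the mean on $\mathcal F_\beta$, and $k=\beta+1$.

Then, for some $c>0$,

$$\sum_s r_s^{1/k}=\infty\quad\text{if }m\ge4,\qquad\qquad\sum_{s>n}r_s^{1/k}\ge c\,n^{1-2\beta/k}\ \ (n\ge1)\quad\text{if }m=3 .$$

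The same is true if the guarantee is assumed only for the test functions of one ball.

**Proof**

Fix $\eta$ and put $b_s=(8r_s/\eta^\beta)^{1/k}$. We may assume $\sum b_s<\infty$. Fix $S$, and take $\kappa$ so small that the first index $T$ with $8r_T\le\sigma\eta/4$ exceeds $S$.

Choose the remaining parameters independently. The index $\iota$ and the $\xi_j$ are uniform. Each $\theta_i$ equals $R$ with probability $1/2$, and is otherwise uniform on $[R-\eta,R)$.

Write $u^s=(t_s,w_s)$. Wall $i$ is *hit* at step $s$ if it is present and $a_i\cdot w_s'\ge\theta_i$. At most one wall is hit at each step. Let $q_s$ be the probability that some wall is hit for the first time at step $s$.

Let *run $i$* be the run with wall $i$ removed and everything else, including the seed, unchanged. It is independent of $\theta_i$. By Lemma 1, it has the same trial points as the true run up to and including the first hit of wall $i$.

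1. *New walls are hit rarely.* Let $p_i$ be the value of $a_i\cdot w'_s$ in run $i$. Suppose that wall $i$ is first hit at step $s$ and that $d(w_s)\le x$. Since $d(w_s)\ge d(w_s')\ge p_i-\theta_i$, we have $p_i-x\le\theta_i\le p_i$. The probability of this event is at most

$$\frac{x}{2\eta}\mathsf P(p_i\ge R-\eta)=\frac x\eta\,\mathsf P(p_i\ge R-\eta,\ \theta_i=R)\le\frac x\eta\,\mathsf P(w_s'\in C_i).$$

Summing over the disjoint caps gives

$$q_s\le x/\eta+\mathsf P(d(w_s)>x).$$

For $s<T$ take $x=2\eta b_s$. If $\beta=2$, then $b_s\ge(\sigma/4\eta)^{1/2}$, so $x\ge\sigma$. Hence for either $\beta$, Lemma 1 shows that $d(w_s)>x$ implies $8e(u^s)>(\eta b_s)^\beta$. This has probability zero under assumption 1. Under assumption 2 it has probability at most $b_s$, by Markov's inequality. Thus $q_s\le3b_s$ for $s<T$. Since $r_T\le r_{T-1}$, the same argument gives $q_T\le3b_{T-1}$.

2. *Wall $\iota$ must often be hit.* Let $L$ be the larger of $R-\eta$ and the value of $a_\iota\cdot w_T'$ in run $\iota$. It is independent of $\theta_\iota$. Applying Lemma 1 on the event $\theta_\iota=R$, we obtain

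$$\sigma\eta/4\ge8\,\mathsf E\,e(u^T)\ge(\sigma/2)\,\mathsf E(R-L).$$

If $\theta_\iota<L$, wall $\iota$ is hit by step $T$. This event has probability $\mathsf E(L-R+\eta)/(2\eta)\ge1/4$.

3. *The index $\iota$ is concealed for $S$ steps.* Consider a reference run of $S$ steps, in which call $j$ is answered using $(d^\beta+G_j)/8$. This run is independent of $\iota$, and its $j$-th point does not depend on $\xi_j$. The $M$ possible intervals $[\tau_j-3l_j,\tau_j+3l_j]$ are disjoint. Hence, except with probability $S/M=1/32$, we have $|t_j-\tau_j|>3l_j$ for all $j\le S$. In that case the reference run and the true run agree, by Lemma 1.

Let $Z$ be the number of walls hit in the reference run. The probability that the true run hits wall $\iota$ by step $S$ is at most

$$\frac1{32}+\frac{\mathsf EZ}N\le\frac1{16}+\frac1N\sum_{s\le S}q_s .$$

4. Steps 1–3 give

$$\frac14\le\frac1{16}+\frac1N\sum_{s\ge1}\min(1,3b_s)+6\sum_{s\ge S}b_s .$$

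Let $S\to\infty$ and use (2). For all $n$ and $\eta$,

$$n+24\,\eta^{-\beta/k}\sum_{s>n}r_s^{1/k}\ge\frac{3c}{16}\,\eta^{-(m-2)/2}.\tag{3}$$

If $m\ge4$, then $(m-2)/2\ge\beta/k$. Letting $\eta\to0$ shows that the tails of the series are bounded away from zero, so it diverges. If $m=3$, take $\eta$ to be a small multiple of $n^{-2}$, so that the right side of (3) is at least $2n$. This gives the second assertion. ∎

For a deterministic method, a single function defeats every constant multiple of an excluded rate.

**Theorem 2**

Suppose that $r_s>0$ and that one of the following holds:

1. $m=3$ and $r_s=o(s^{-2\beta})$.
2. $m\ge4$ and $\sum r_s^{1/\beta}<\infty$.

Then for every deterministic method there are $F\in\mathcal F_\beta$ and an oracle for which $\limsup e(u^s)/r_s=\infty$.

**Proof**

1. We first show how to insert one function near the minimum of another. For $0<\delta\le1/20$, let $H(z)=|z|$ if $|z|\ge\delta$, and $H(z)=(z^2+\delta^2)/(2\delta)$ otherwise. The function $\Gamma(x,y)=(x+y+H(x-y))/2$ is convex, and its partial derivatives are nonnegative with sum 1. It is at least $\max(x,y)$, with equality if $|x-y|\ge\delta$.

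Let $\psi=(F_0-\min F_0)/20$, where $F_0$ is a test function. For $\Phi\in\mathcal F_\beta$ with values in $[0,1]$, put

$$\mathcal T\Phi=\Gamma(\psi,\,2\delta+\delta\Phi).$$

This equals $\psi$ where $\psi\ge4\delta$. It is at least $2\delta+\delta\Phi$ everywhere, with equality where $\psi\le\delta$.

Moreover $\mathcal T\Phi$ again lies in $\mathcal F_\beta$ and has values in $[0,1]$. Only the smoothness for $\beta=2$ needs checking. Where $\psi\le4\delta$ we have $|\nabla\psi|^2\le\psi/10\le0.4\delta$. There the local Lipschitz constant of the gradient is at most $1/20+|\nabla\psi-\delta\nabla\Phi|^2/(2\delta)\le1/2$. Elsewhere it is at most $1/20$.

2. We choose pairs $(\psi_j,\delta_j)$, with operators $\mathcal T_j$, and balls $U\supset B_1\supset B_2\supset\cdots$ such that $\psi_j\le\delta_j$ on $B_{j+1}$. Suppose that $B_j$ and the earlier pairs have been chosen. Put $W_j=\mathcal T_1\cdots\mathcal T_{j-1}$ and $\pi_j=\delta_1\cdots\delta_{j-1}$. For a constant $c_j$,

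$$W_j\Phi\ge c_j+\pi_j\Phi,\quad\text{with equality on }B_j.\tag{4}$$

By the chain rule, an oracle for $\psi$ yields one for $W_j\psi$. Running the given method on $W_j\psi$ therefore defines a method for the test functions of $B_j$. Modify it to stay at any point where $\psi$ returns a zero subgradient.

By Theorem 1, this method guarantees no multiple of $r_s$. So there are $\psi_j$ and a step $s_j$ with $\pi_j\psi_j(u^{s_j})>2jr_{s_j}$. No minimizer has been met by that step, so the modification has had no effect and $\psi_j(u^s)>0$ for $s\le s_j$. Choose $\delta_j$ so that all these values exceed $6\delta_j$. Take for $B_{j+1}$ a small ball about a minimizer of $\psi_j$.

3. Each $\mathcal T_j$ contracts the supremum norm by the factor $\delta_j$. Hence $W_j\psi_j$ converges uniformly to some $F\in\mathcal F_\beta$, which for every $j$ has the form $W_j\mathcal T_j\Phi$. Later insertions change neither the function near $u^1,\dots,u^{s_j}$ nor the chain-rule subgradients there. Use these subgradients as the oracle for $F$.

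By (4), $F(u^{s_j})\ge c_j+\pi_j\psi_j(u^{s_j})$. At a minimizer of $\psi_j$, the value of $F$ is at most $c_j+3\pi_j\delta_j$. Thus $e(u^{s_j})>jr_{s_j}$. Since $e\le1$, it follows that $s_j\to\infty$. ∎

## 3. A METHOD BASED ON A DIVERGENT SERIES OF STEPS

We now show that the divergence condition in Theorem 1 is nearly sufficient. Two published results are needed.

- A halfspace whose interior does not contain the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume [11].
- Suppose that $c_0,\dots,c_n\in R^m$ satisfy $|c_{i+1}-c_j|\le|c_i-c_j|$ for all $i<j$. Then $\sum|c_{i+1}-c_i|\le L_m|c_n-c_0|$, where $L_m$ depends only on $m$. This is the length bound for self-contracted curves [12], since the sequence has diameter at most $2|c_n-c_0|$. It applies to successive projections on decreasing closed convex sets.

From now on $u^*$ is a fixed minimizer and $y$ is the best trial point so far. As in the boxstep method [13], trial points are confined to a neighborhood of a center.

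**Algorithm 1**

1. Call the oracle at an interior point $u^1$. At every moment let $P$ be the set of $v\in U$ with $g(u^i)\cdot(v-u^i)\le0$ for all trial points so far. If a zero subgradient is returned, stay at that point.
2. Stage $j\ge1$ consists of the $n_j=2^{j-1}$ steps with $2^{j-1}<s\le2^j$. Put $R_j=\rho_{2^j}$ and begin the stage by resetting the center to $c=y$. At each step:

   (i) Call the oracle at the centroid of $P\cap B(c,R_j)$, and update $P$ and $y$.

   (ii) Replace $c$ by its projection on $P$.

Here $B(c,R)$ is the closed ball with center $c$ and radius $R$. Every cut passes through an interior point, so $P$ remains a convex body.

**Theorem 3**

Suppose that:

1. $\rho_s$ is nonincreasing and $s^{-2}\le\rho_s\le s^{-1}$.
2. $\sum_{\log^2t\le s\le t}\rho_s\to\infty$ as $t\to\infty$.

Then Algorithm 1 satisfies $e(u^s)\le C\rho_s^\beta$ on $\mathcal F_\beta$, where $C$ depends only on $U$ and the sequence $\rho_s$.

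**Proof**

1. The set $P$ contains every $v\in U$ with $F(v)\le F(y)$. Projection on $P$ therefore does not increase the distance to $y$, and $|c-y|\le R_j$ throughout stage $j$. A trial point $u$ thus satisfies $|u-y|\le2R_j$ and $g(y)\cdot(u-y)\le0$. For either $\beta$,

$$e(u)\le e(y)+2R_j^\beta.\tag{5}$$

2. Let $V$ be the volume of $P\cap B(c,R_j)$. Suppose that a step changes $P,c,V$ to $P',c',V'$, and put $\Delta=|c'-c|$. Then $\Delta\le R_j$. A homothety about $c$ gives

$$V'\le\operatorname{vol}(P\cap B(c,2R_j))\le2^mV .$$

If $\Delta\le R_j/(4m)$, a homothety about $c'$ and [11] give

$$V'\le\tfrac43\operatorname{vol}(P'\cap B(c',R_j-\Delta))\le\tfrac43(1-1/\mathrm e)V\le0.85V .$$

Let $D_j$ be the sum of the $\Delta$ in stage $j$. Call the stage *quiet* if $D_j\le n_jR_j/(100m^2)$. In a quiet stage at most $n_j/(25m)$ steps have $\Delta>R_j/(4m)$. Hence $V$ is multiplied by at most $2^{n_j/25}0.85^{24n_j/25}\le\exp(-n_j/10)$.

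On the other hand, $P$ contains $u^*+e(y)(U-u^*)$. Thus $V\ge R_j^m\operatorname{vol}P\ge R_j^me(y)^m\operatorname{vol}U$. Initially $V\le\operatorname{vol}B(c,R_j)$, so after a quiet stage

$$e(y)\le C_U\exp(-n_j/(10m)).\tag{6}$$

3. For large $J$, choose $i$ with $J^2/2<2^i\le J^2$. Let $\tilde c$ start at the initial center of stage $i$ and undergo all later projections, but no resets. The reset after stage $j$ moves $c$ by at most $2^{-j}$, and projections are nonexpansive. Hence $|c-\tilde c|\le2^{1-i}$.

Apply [12] to $c$ within each stage, and then to the whole path of $\tilde c$. This gives

$$\sum_{j=i}^JD_j\le L_m(L_m+4J2^{-i})\le L_m(L_m+8).$$

But $\sum_{j=i}^Jn_jR_j\ge\frac12\sum_{J^2\le s\le2^J}\rho_s\to\infty$. So for $J$ above a threshold independent of $F$, one of the stages $i,\dots,J$ is quiet.

By (6), $e(y)\le C_U\exp(-J^2/(40m))$ during stage $J+1$. This is $O(\rho_s^2)$ by assumption 1, and (5) gives the result. The finitely many earlier steps are absorbed in $C$. ∎

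**Corollary**

For $m\ge4$, a constant multiple of $(s\log^a(s+1))^{-\beta}$ is attainable on $\mathcal F_\beta$ if and only if $a\le1$. In that case a deterministic method attains it.

Indeed, Theorem 3 applies to $\rho_s=1/(s\log(s+1))$, and Theorem 1 excludes $a>1$.

## 4. A RANDOMIZED METHOD

The next method has few steps at which the value rises, and places them at random times. It combines the damping of Wentges [14] with a level set of the cutting-plane model [15]. Let $\hat F$ be the maximum of all linearizations obtained so far.

**Algorithm 2**

1. Call the oracle at any $u^1\in U$.
2. In stage $j=2,3,\dots$ put $\gamma=2^{-j}$ and $n=\lceil2^{j/3}\rceil$, and draw $I$ uniformly from $\{0,\dots,n-1\}$.

   (i) Make $I$ calls at $y$.

   (ii) Repeat the following $2n+3mj$ times. Form $P=\{v\in U:\hat F(v)\le F(y)-\gamma\}$. If $\operatorname{vol}P<\gamma^m\operatorname{vol}U$, call the oracle at $y$. Otherwise call it at $u=y+(z-y)/n$, where $z$ is the centroid of $P$.

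   (iii) Make $n-I$ calls at $y$.

**Theorem 4**

There is an absolute constant $C$ such that, for $F\in\mathcal F_\beta$ and $s\ge Cm\log^2(2m)$, Algorithm 2 satisfies

$$e(u^s)\le Cs^{-\beta}\quad\text{for every outcome},\qquad\mathsf E\,e(u^s)\le Cm\,s^{-\beta-1}\log s .$$

**Proof**

1. Let $A$ be the linearization at $u=y+(z-y)/n$. If $A(z)\le F(y)-\gamma$, then

$$F(u)=(1-1/n)A(y)+A(z)/n\le F(y)-\gamma/n,$$

and we call the step a descent. Otherwise we call it a cut. A cut multiplies $\operatorname{vol}P$ by at most $1-1/\mathrm e$. Since $P$ only shrinks within a stage, there are at most $3mj$ cuts.

2. We claim that $e(y)\le4\gamma$ at the start of each stage. This holds for $j=2$. While $e(y)>2\gamma$, the set $P$ contains $u^*+\gamma(U-u^*)$, so each step in (ii) is a descent or a cut. If this persisted throughout (ii), there would be $2n$ descents, giving $e(y)\le2\gamma$. Hence the stage ends with $e(y)\le2\gamma$, which proves the claim.

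3. Only at a cut can $F(u)$ exceed $F(y)$, and the excess is at most $n^{-\beta}$. For $\beta=2$ this uses $g(y)\cdot(z-y)<0$, which follows from $z\in P$. The points produced in (ii) do not depend on the random draws. Hence a given step is a cut with probability at most $3mj/n$. Since $4\gamma\le32n^{-3}$,

$$e(u^s)\le33n^{-\beta},\qquad\mathsf E\,e(u^s)\le32n^{-3}+3mj\,n^{-\beta-1}.$$

In stage $j$ we have $s=O(n+mj^2)$ and $j=O(\log s)$. So $s=O(n)$ in the stated range. ∎

**Remark.** Fixing $I=0$ gives a deterministic method with the first bound. Its constant, unlike that of Theorem 3, does not depend on the dimension.

## 5. PROBLEMS WITH AT MOST THREE VARIABLES

In low dimension we can maintain a compact convex set $P\ni u^*$ whose points are all nearly optimal, and make every call inside it.

A *centroid cut* calls the oracle at the centroid $u$ of $P$, taken in its affine hull, and imposes $g(u)\cdot(v-u)\le0$. If this linear function vanishes on $P$, then $u$ is optimal and we stay there.

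For $m\le3$ and $0<\omega\le1/2$, a sequence of $O(\log(1/\omega))$ centroid cuts has two effects. It removes a point of $u^*+\omega(P-u^*)$, so one of its trial points has error at most $\omega$. It also leaves a set lying in a slab of width $\omega$, since a convex body of minimal width greater than $\omega$ has volume at least a constant times $\omega^m$.

**Theorem 5**

If $m\le2$, there is a deterministic method with $e(u^s)\le C2^{-cs}$ on $\mathcal F_1$, for absolute constants $C,c>0$.

**Proof**

For $m=1$ use bisection. For $m=2$ start from $P=U$, and in stage $j\ge1$ put $\omega=2^{-2^j}$.

1. Make centroid cuts until $P$ has area at most $\omega^2/2$. Let $\Sigma$ be a longest segment in $P$. Every $v\in P$ projects orthogonally into $\Sigma$. Its distance $h$ from $\Sigma$ satisfies $h^2\le h|\Sigma|\le\omega^2$.

2. Bisection on $\Sigma$ finds a point $z$ with $F(z)\le\min_\Sigma F+\omega$, so $e(z)\le2\omega$. The segment $\{v\in\Sigma:F(v)\le F(z)+\omega\}$ contains $z$ and the projection of $u^*$. Two more bisections enclose it in a segment $\Sigma'\subset\Sigma$ which is longer by at most $\omega$ at each end. Retain the points of $P$ within $\omega$ of $\Sigma'$. They include $u^*$, and they all have error at most $5\omega$.

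Stage $j$ uses $O(2^j)$ calls, all in the set left by stage $j-1$. Their errors are at most $5\cdot2^{-2^{j-1}}$, which proves the theorem. ∎

For $m=3$ we need a planar packing bound. The device of adding unit normals to the points is due to Dudley [10].

**Lemma 2**

Let $0<\mu\le1$. Suppose that $p_1,\dots,p_n$ lie in a planar set of diameter at most 1, that $g_1,\dots,g_n\in R^2$ have norm at most 1, and that for all $i<j$

$$g_i\cdot(p_j-p_i)\le-\mu,\qquad g_j\cdot(p_i-p_j)\le\mu/2 .$$

Then $n=O(\mu^{-1/2})$.

**Proof**

Discard the last index, so that $|g_i|\ge\mu$. Divide the indices into classes $\gamma<|g_i|\le3\gamma/2$, where $\gamma=(2/3)^l$, $l\ge1$. Fix a nonempty class, and let $Q$ be the convex hull of its points. Put $\nu=\mu/\gamma\le3/2$, $a_i=g_i/|g_i|$ and $z_i=p_i+a_i$.

For distinct indices in the class, $(a_i-a_j)\cdot(p_i-p_j)\ge2\nu/3-\nu/2=\nu/6$. Hence $|z_i-z_j|^2\ge4\nu/6$. Also $a_j\cdot(v-p_j)\le\nu/2$ on $Q$, so $1-\nu/2\le\operatorname{dist}(z_j,Q)\le1$.

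The open discs of radius $\sqrt{\nu/6}$ about the $z_j$ are therefore disjoint and lie in $\{v:|\operatorname{dist}(v,Q)-1|\le2\sqrt\nu\}$. By Steiner's formula this set has area $O(\sqrt\nu)$. So the class has $O(\sqrt{\gamma/\mu})$ members. Summing over $\gamma$ proves the lemma. ∎

The following algorithm selects farthest points, as in adaptive polyhedral approximation [16].

**Algorithm 3**

Start from $P=U$. For $\lambda=1/4,1/8,\dots$ put $\omega=\lambda^4/2$ and perform this stage.

1. Make $O(\log(1/\omega))$ centroid cuts, so that $P$ lies in a slab of width $\omega$ and the best point $z$ used in these cuts has $e(z)\le\omega$.
2. Put $h(v)=F(v)-F(z)-(\beta-1)g(z)\cdot(v-z)$, with subgradient $h'(v)=g(v)-(\beta-1)g(z)$. Put $Q=\{z\}$.
3. While some point of $P$ is farther than $\lambda$ from $\operatorname{co}Q$, call the oracle at a farthest point $p$.

   (i) If $h(p)\le2\lambda^\beta$, add $p$ to $Q$.

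   (ii) Otherwise impose $h(p)+h'(p)\cdot(v-p)\le\lambda^\beta$ on $P$.

**Theorem 6**

If $m=3$, Algorithm 3 satisfies $e(u^s)\le Cs^{-2\beta}$ on $\mathcal F_\beta$, for an absolute constant $C$.

**Proof**

We show that each stage starts with $u^*\in P$ and $e\le20\lambda^\beta$ on $P$, and uses $O(\lambda^{-1/2})$ calls. The starting conditions hold for $\lambda=1/4$.

1. Since the cut at $z$ has been made, $e\le h+\omega$ on $P$. Also

$$h\le e+\lambda^\beta\quad\text{on }U.\tag{7}$$

This is immediate for $\beta=1$. For $\beta=2$ it follows from

$$-\omega\le F(z+\lambda^2(v-z))-F(z)\le\lambda^2g(z)\cdot(v-z)+\lambda^4/2,$$

which gives $g(z)\cdot(z-v)\le\lambda^2$.

By (7), the cuts in 3(ii) retain $u^*$, and $h\le21\lambda^\beta$ on $P$. If $\beta=2$, then $h\ge0$ on $\Omega$ and $|h'|\le1$ on $U$. Evaluating $h$ at $v-h'(v)$ gives $|h'(v)|^2\le2h(v)$ on $U$. For either $\beta$, therefore, $|h'|\le7\lambda^{\beta-1}$ on $P$.

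2. When the stage ends, every $v\in P$ is within $\lambda$ of a point of $\operatorname{co}Q$, where $h\le2\lambda^\beta$. Hence $h(v)\le3\lambda$ if $\beta=1$, and $h(v)\le4.5\lambda^2$ if $\beta=2$. Thus $e(v)\le5\lambda^\beta\le20(\lambda/2)^\beta$, as the next stage requires.

3. Consider the points added in 3(i). Let $a_i$ be the unit gradient of $\operatorname{dist}(\cdot,\operatorname{co}Q)$ at $p_i$ when that point was chosen. Since $p_i$ was farthest and $P$ only shrinks, for $i<j$ we have

$$a_i\cdot(p_j-p_i)\le0,\qquad a_j\cdot(p_i-p_j)\le-\lambda .$$

Divide the points treated in 3(ii) into 76 groups, in each of which $h$ varies by at most $\lambda^\beta/4$. Put $g_i=h'(p_i)/(7\lambda^{\beta-1})$. For $i<j$ in one group, the cut at $p_i$ and convexity give

$$g_i\cdot(p_j-p_i)\le-\lambda/7,\qquad g_j\cdot(p_i-p_j)\le\lambda/28 .$$

Projecting points and vectors on the plane of the slab changes these products by at most $\omega\le\lambda/128$. Lemma 2 with $\mu=\lambda/8$ now applies to each group. It also applies to the points of 3(i), taken in reverse order. The stage therefore has $O(\lambda^{-1/2})$ calls.

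Summing over stages, a step in this stage has $s=O(\lambda^{-1/2})$. Its error is at most $20\lambda^\beta=O(s^{-2\beta})$. ∎

Theorems 1 and 3–6 establish the table in Section 1. By Theorem 2, for $m\ge3$ no deterministic method has geometrically convergent trial values on every function in $\mathcal F_\beta$, even if the ratio may depend on the function.

**Remark.** For the expected error we have determined the exponents, but not the logarithmic factors. Our methods concern a fixed function, so the changing objectives allowed in [1] are covered only by the lower bounds.
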